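\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\trans}{^{\top}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{The Output Dimension of Efficient Contrastive PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

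\begin{document}
\maketitle

\begin{abstract}
Under a margin condition, linear representations can be PAC learned from contrastive triplets by semi-definite programming. The learned representation, however, may have as many coordinates as the input. We determine how many are needed. For Frobenius-normalized margin $\gamma$, the worst-case error of the best $k$-dimensional linear representation is
\[
\Phi\big(-\gamma\,(3k/2)^{3/2}\big)+o(1)
\]
as $k\to\infty$, uniformly in $\gamma$, where $\Phi$ is the standard normal distribution function. A polynomial-time learner attains this error. The dimension needed for error $\epsilon$ is $\Theta(\min\{\gamma^{-1},\gamma^{-2/3}\log^{1/3}(1/\epsilon)\})$, whereas random projection uses $\gamma^{-2}\log(1/\epsilon)$. We then show that, under the planted clique conjecture, polynomial-time learners need dimension $\gamma^{-2/3+o(1)}$ even when the target is one-dimensional.
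\end{abstract}

\section{Introduction}

A contrastive learner sees triplets $(x,y,z)$, is told which of $y$ and $z$ is closer to the anchor $x$, and looks for a representation whose distances reproduce these comparisons. The number of triplets it needs has been studied through Rademacher complexity \cite{Arora19} and through the VC-dimension \cite{Alon24,ACLM26}.

Shen \cite{Shen25} took up the computational side for linear representations $x\mapsto Wx$. Write
\[
g_W(x,y,z):=\norm{Wx-Wz}^2-\norm{Wx-Wy}^2 .
\]
For a distribution $D$ on triplets with labels $b\in\{-1,1\}$, let $\err_D(W):=\Pr_D(b\, g_W(x,y,z)\le 0)$, so that ties count as mistakes.

\begin{definition}[Margin]\label{def:margin}
Let $\gamma\in(0,1]$. The distribution $D$ has \emph{margin $\gamma$} if $x,y,z\in\R^d$ have Euclidean norm at most $1/2$ and there is a \emph{target} matrix $W^*$ with $\norm{W^*}_F\le1$ such that $b\, g_{W^*}(x,y,z)\ge\gamma$ almost surely.
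\end{definition}

This is the contrastive large-margin condition of \cite{Shen25} after rescaling: examples of norm at most $\kappa$ and a Frobenius ball of radius $r_F$ correspond to $\gamma=1/(4\kappa^2r_F^2)$. The algorithm of \cite{Shen25} replaces $W\trans W$ by a matrix variable, solves a semi-definite program (SDP), and factors the solution. The relaxation forgets how many rows $W^*$ has, and the output is a $d\times d$ matrix. Since the cost of storing and searching representations grows with their dimension, we ask: \emph{how many rows must the learner output, and does it help if the target has few?} The basic quantity is
\[
\calE(k,\gamma):=\sup_{d\ge1}\ \sup_{D\text{ with margin }\gamma}\ \inf_{W\in\R^{k\times d}}\err_D(W),
\]
which is non-increasing in $k$.

Two standard tools give upper bounds. Random projection \cite{JL84,AV06} reaches error $\epsilon$ with $O(\gamma^{-2}\log(1/\epsilon))$ rows. Spectral truncation uses $O(1/\gamma)$ rows, in the spirit of the low-rank SDP solutions of \cite{Hazan08}. For fixed $\epsilon$, neither exponent turns out to be right.

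Dimension has also been studied for embeddings of a finite set of items. Bounds for satisfying all triplets are given in \cite{CI24,ACFY24}. The work closest to ours is by Arvanitakis, Chatziafratis and Luo \cite{ACL26}. They show that accuracy can fall to nearly $1/2$ once the dimension is a small constant fraction of that of the target, and they prove Unique Games hardness for nearly realizable instances. Their bounds do not involve a margin, and their hardness result does not cover realizable data. Bangachev et al.\ \cite{BBKP26} relate dimension to margin in a retrieval model. There each item is normalized separately, and the dimension scales with the inverse square of the margin.

\subsection{Main results}

Our first result determines $\calE(k,\gamma)$ asymptotically, including the constant.

\begin{theorem}[Theorems~\ref{thm:upper} and~\ref{thm:law}, informal]\label{thm:inf1}
As $k\to\infty$, uniformly in $\gamma$,
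\[
\calE(k,\gamma)=\Phi\big(-\gamma\,(3k/2)^{3/2}\big)+o(1).
\]
For all $\gamma$ and all $\epsilon\le1/3$, the least $k$ with $\calE(k,\gamma)\le\epsilon$ is
\[
\Theta\big(\min\{\gamma^{-1},\ \gamma^{-2/3}\log^{1/3}(1/\epsilon)\}\big).
\]
Both bounds are attained by polynomial-time learners.
\end{theorem}

Thus, for fixed $\epsilon<1/2$ and $\gamma\to0$, the optimal dimension is $(1+o(1))\frac23\big(\Phi^{-1}(1-\epsilon)/\gamma\big)^{2/3}$. For an error of five percent this is about $0.93\,\gamma^{-2/3}$.

The lower bounds in Theorem~\ref{thm:inf1} necessarily use targets with many rows. Our second result says that an efficient learner faces the same exponent when the target has a single row.

\begin{theorem}[Theorems~\ref{thm:clique} and~\ref{thm:weak}, informal]\label{thm:inf2}
Fix $\beta>0$ and suppose that the target is promised to have one row. Under the planted clique conjecture, no polynomial-time PAC learner outputs at most $\gamma^{-2/3+\beta}\,\mathrm{polylog}(d/\epsilon)$ rows. Under a conjecture on Gaussian mixtures, no polynomial-time learner with $\gamma^{-2/3+\beta}$ rows even reaches error $1/2-\beta$.
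\end{theorem}

The loss of the rank constraint is therefore not a defect of the particular relaxation. Nor is it repaired by the nuclear-norm ball, which \cite{Shen25} mentions as a way to favor low rank, since the nuclear and Frobenius norms of a single row agree.

\subsection{Overview of our techniques}

Both learners reduce the rank of a trace-bounded SDP solution. The first keeps the top $k/2$ eigenvectors and randomly projects the rest. This combination is known from near-isometric embedding \cite{BT16} and trace estimation \cite{MMMW21}. The remaining eigenvalues are $O(1/k)$ and the projection has relative error $O(k^{-1/2})$, so a comparison is perturbed by $O(k^{-3/2})$.

The sharp constant requires a gradual transition between kept and projected directions. We whiten a Gaussian sketch with weights chosen by water-filling, and then remove its bias. The analysis uses resolvent methods for sketches and sample covariance matrices, as in \cite{DLLM20,BMP07}. Unlike the unbiased approximations of \cite{BCH25}, which minimize the expected squared Frobenius error, ours must control every comparison separately. The matching lower bound uses a rotation-invariant distribution and the Beta law, as do lower bounds for the Johnson--Lindenstrauss lemma \cite{KMN11,Skorski21}. The hardest target spreads its weight over about $3k/2$ directions.

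For hardness, we encode a clique of size $K$ in an $N$-vertex graph as a one-row target with margin about $K/N^2$. In a random graph, any representation satisfying the same triplets needs about $K^2$ rows. For $K$ near $\sqrt N$ this is $\gamma^{-2/3}$. The key step is a bound on approximately orthogonal low-dimensional representations of random graphs. Exact orthogonal representations were treated in \cite{ABGMM20}, and the device of counting sign patterns after a random projection comes from \cite{BES02}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and states the tools we cite. Section~\ref{sec:alg} gives the learners, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:con} what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\inner{A}{B}=\tr(A\trans B)$, and $t_+=\max\{t,0\}$. Our algorithms treat eigendecomposition and Gaussian sampling as exact polynomial-time operations. Let $\calG:=\{G\in\R^{d\times d}:G\succeq0,\ \tr\,G\le1\}$. Following \cite{Shen25}, associate with each labeled triplet the matrix
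\[
U:=b\big((x-z)(x-z)\trans-(x-y)(x-y)\trans\big),
\]
so that $b\, g_W(x,y,z)=\inner{W\trans W}{U}$. When $x,y,z$ have norm at most $1/2$, we call $U$ a \emph{sample matrix}.

\begin{lemma}\label{lem:U}
A sample matrix has rank at most $2$, satisfies $|\inner{A}{U}|\le\norm{A}$ for all $A\succeq0$, and has $\norm{U}_F\le1$.
\end{lemma}
\begin{proof}
The rank bound is clear, and $\inner{A}{U}$ is a difference of two numbers in $[0,\norm A]$. For the last claim, scale the points to the unit ball; we must show $\norm U_F\le4$. Put $m=(y+z)/2$, $h=(y-z)/2$ and $s=x-m$, and assume $h\ne0$. Let subscripts $1$ and $2$ denote components parallel and orthogonal to $h$. Then $bU=2(sh\trans+hs\trans)$, so
\[
\norm U_F^2=8\norm h^2\big(2\norm{s_1}^2+\norm{s_2}^2\big).
\]
Let $t=\norm{m_2}$. From $\norm{m\pm h}\le1$ we get $\norm{m_1}+\norm h\le\sqrt{1-t^2}$. Also
$2\norm{x_1}^2+\norm{s_2}^2\le2-2\norm{x_2}^2+(\norm{x_2}+t)^2\le2+2t^2$.
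By the triangle inequality and $\norm h\le1$,
\[
\norm U_F\le4\norm h\big(\norm{m_1}+\sqrt{1+t^2}\big)\le4\big(\norm{m_1}+\norm h\big)\sqrt{1+t^2}\le4. \qedhere
\]
\end{proof}

Besides standard uniform convergence bounds \cite{SSBD14}, we use the following results.

\begin{fact}[\cite{LM00}]\label{fact:chi}
For independent standard Gaussians $\xi_i$, a real vector $a$, and $t>0$,
$\Pr\big(\sum_i a_i(\xi_i^2-1)<-2\norm a\sqrt t-2\norm a_\infty t\big)\le e^{-t}$.
(The proof of \cite[Lemma~1]{LM00} applies to coefficients of either sign, as $\log\EXP e^{s(\xi_i^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.)
\end{fact}

\begin{fact}[\cite{MP67,SB95}]\label{fact:MP}
Let $z_i\sim N(0,I_l/l)$ be independent. Let the weights $\omega_i$ come from a fixed finite set of positive numbers, with each value $\omega$ occurring $(c_\omega+o(1))l$ times as $l\to\infty$. Then the empirical spectral distribution of $\sum_i\omega_iz_iz_i\trans$ converges weakly in probability to a law $\nu$, and $f(t):=\int(x+t)^{-1}d\nu(x)$ satisfies
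\begin{equation}\label{eq:MP}
\frac1{f(t)}=t+\sum_\omega\frac{c_\omega\,\omega}{1+\omega f(t)}\qquad(t>0).
\end{equation}
\end{fact}

\begin{fact}[\cite{Warren68,PR93}]\label{fact:warren}
A list of $M$ real polynomials of degree at most $2$ in $\ell\le M$ variables takes at most $(16eM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$. For $\ell>M$ there are trivially at most $3^\ell$.
\end{fact}

\begin{fact}[\cite{JL84}]\label{fact:JL}
For $\theta\in(0,1]$, any $N\ge2$ vectors of norm at most $1$ can be mapped into dimension $O(\theta^{-2}\log N)$ so that each inner product changes by at most $\theta/2$.
\end{fact}

\section{Algorithms and Performance Guarantees}\label{sec:alg}

The first stage is the SDP of \cite{Shen25}. We record that it retains nearly all of the margin.

\begin{lemma}\label{lem:sdp}
Let $D$ have margin $\gamma$ and let $\eta,\delta\in(0,1)$. From $n=O(\gamma^{-2}\eta^{-4}\log(2/\delta))$ samples, one can compute in time $\mathrm{poly}(d,n)$ a matrix $G\in\calG$ such that, with probability at least $1-\delta$,
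$\Pr_D\big(\inner GU<(1-\eta)\gamma\big)\le\eta$.
\end{lemma}
\begin{proof}
Minimize the empirical mean of $(1-\inner GU/\gamma)_+$ over $\calG$ to within $\eta^2/2$. The minimum is $0$, attained at $(W^*)\trans W^*$. The loss lies in $[0,2/\gamma]$. Since $\norm G_F\le1$ and $\norm U_F\le1$, contraction bounds its Rademacher complexity by $1/(\gamma\sqrt n)$. Hence the expected loss is at most $\eta^2$ with probability $1-\delta$. Now apply Markov's inequality.
\end{proof}

\subsection{Rank reduction}

Given $G\in\calG$, we construct a random matrix $\hat W$ with at most $k$ rows for which
\[
X_U:=\inner{\hat W\trans\hat W-G}{U}
\]
is likely to be small, for each fixed sample matrix $U$.

\subsubsection{The optimal order}

Let $j=\lfloor k/2\rfloor$ and $l=k-j$. Write $G=G_1+G_2$, where $G_1$ consists of the $j$ largest eigencomponents. Form $\hat W$ from at most $j$ rows that factor $G_1$ and the $l$ rows $l^{-1/2}\xi_i\trans G_2^{1/2}$, where the $\xi_i\sim N(0,I_d)$ are independent.

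\begin{lemma}\label{lem:simple}
For every sample matrix $U$ and $0<t\le k$, we have $\Pr(X_U<-14\sqrt t\,k^{-3/2})\le e^{-t}$.
\end{lemma}
\begin{proof}
Since $\norm{G_2}\le1/(j+1)\le2/k$, the matrix $A=G_2^{1/2}UG_2^{1/2}$ has $\norm A_F\le2/k$. We have $X_U=\frac1l\sum_i(\xi_i\trans A\xi_i-\tr A)$. After diagonalizing $A$, this has the form in Fact~\ref{fact:chi} with $\norm a\le2\sqrt2\,k^{-3/2}$ and $\norm a_\infty\le4k^{-2}$. Finally, $4\sqrt{2t}\,k^{-3/2}+8tk^{-2}\le14\sqrt t\,k^{-3/2}$.
\end{proof}

\subsubsection{The optimal constant}

The constant in Theorem~\ref{thm:inf1} comes from the following water-filling inequality.

\begin{lemma}\label{lem:water}
Let $q>0$ and let $\lambda_1,\dots,\lambda_d\ge0$ have sum at most $1$. For $\tau>0$ put $\pi_i=(1-\tau/\lambda_i)_+$, with $\pi_i=0$ if $\lambda_i=0$. Let $\tau$ be the least number with $\tau\ge2/(9q)$ and $\sum_i\pi_i\le q$. Then
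\[
q-\sum_i\pi_i^2\ge\tfrac{27}4\,q^3\tau^2 .
\]
\end{lemma}
\begin{proof}
Consider only indices with $\pi_i>0$, for which $\lambda_i=\tau/(1-\pi_i)$. Recall that $\pi^2(1-\pi)\le4/27$ on $[0,1]$.

If $\tau=2/(9q)$, then $\sum_i\pi_i^2\le\sum_i4\lambda_i/(27\tau)\le2q/3$, while $\frac{27}4q^3\tau^2=q/3$.

Otherwise $\sum_i\pi_i=q$ by continuity. Put $\bar\pi=\sum_i\pi_i^2/q$. Jensen's inequality for the convex function $1/(\pi(1-\pi))$, with weights $\pi_i/q$, gives
\[
\frac1{\bar\pi(1-\bar\pi)}\le\sum_i\frac1{q(1-\pi_i)}\le\frac1{q\tau}.
\]
Thus $q^2\tau^2\le\bar\pi^2(1-\bar\pi)^2\le\frac4{27}(1-\bar\pi)$, which is the claim.
\end{proof}

Fix $\eta\in(0,1/10]$. Work in an eigenbasis of $G$, with eigenvalues $\lambda_i$, and construct $\hat W$ as follows.
\begin{enumerate}
\item For each $\lambda_i>1/(\eta k)$, output the row $\sqrt{\lambda_i}\,e_i\trans$ and reset $\lambda_i$ to $0$. This uses at most $\lfloor\eta k\rfloor$ rows. Put $\Lambda=\diag(\lambda_i)$, $l=k-\lfloor\eta k\rfloor$ and $q=(1-\eta)l$.
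\item Take $\tau$ from Lemma~\ref{lem:water}. Let $\omega_i$ be $(\lambda_i/\tau-1)_+$ rounded down to a multiple of $\eta$. Put $\Omega=\diag(\omega_i)$, $p_i=\omega_i/(1+\omega_i)$ and $\mu=1-\frac1l\sum_ip_i$.
\item Draw $Z\in\R^{d\times l}$ with independent $N(0,1/l)$ entries. Put
\[
H=\mu I+Z\trans\Omega Z,\qquad m=\tfrac1l\tr\,H^{-1},\qquad E=m^{-1}I+\Omega,
\]
and output the $l$ rows of $H^{-1/2}Z\trans E^{1/2}\Lambda^{1/2}$.
\end{enumerate}
Since $p_i\le\pi_i$, we have $\mu\ge\eta$. Since $1/\tau\le5l$, at most $5l$ of the $\omega_i$ are nonzero, and all of them lie in the fixed finite set $\calO=\eta\mathbb Z\cap[0,5/\eta]$. The rounding ensures $\lambda_i/(1+\omega_i)\le(1+\eta)\tau$.

\begin{proposition}\label{prop:sharp}
There is $k_0(\eta)$ such that for all $k\ge k_0$, all $d$, all $G\in\calG$, all sample matrices $U$ and all $s>0$,
\[
\Pr(X_U\le-s)\le\Phi\big(-(1-4\eta)\,s\,(3k/2)^{3/2}\big)+\eta .
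\]
\end{proposition}
\begin{proof}
Let $M=E^{1/2}ZH^{-1}Z\trans E^{1/2}$, so that $\hat W\trans\hat W-G=\Lambda^{1/2}(M-I)\Lambda^{1/2}$. Then $X_U=\inner YV$, where
\begin{align*}
Y&=(I+\Omega)^{1/2}(M-I)(I+\Omega)^{1/2},\\
V&=(I+\Omega)^{-1/2}\Lambda^{1/2}U\Lambda^{1/2}(I+\Omega)^{-1/2}.
\end{align*}
We may assume $V\ne0$. By Lemma~\ref{lem:U}, $V$ has rank at most $2$ and $\norm V_F\le(1+\eta)\tau$. By Lemma~\ref{lem:water} and $q\ge(1-\eta)^2k$,
\[
\sigma^2:=\frac{2\norm V_F^2}{l-\sum_ip_i^2}\le\frac{8(1+\eta)^2}{27q^3}\le\frac{(3k/2)^{-3}}{(1-4\eta)^2}.
\]
Weak convergence to a continuous law implies uniform convergence of distribution functions. It therefore suffices to show that every sequence of instances $(k,d,G,U)$ with $k\to\infty$ has a subsequence along which $X_U/\sigma\Rightarrow N(0,1)$.

\emph{Reduction to boundedly many coordinates.}
Let $O$ be orthogonal and commute with $\Omega$. Replacing $Z$ by $OZ$ preserves its law, fixes $H$, and turns $Y$ into $OYO\trans$. So replacing $V$ by $OVO\trans$ does not change the law of $\inner YV$. The range of $V$ projects to a space of dimension at most $2$ in each eigenspace of $\Omega$. We may thus assume that $V$ is supported on $S\times S$, for a set $S$ of at most $2|\calO|$ coordinates. A subscript $S$ will denote the principal submatrix, or for $Z$ the corresponding rows.

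Pass to a subsequence along which $|S|$ and $\Omega_S$ are constant, $V_S/\norm V_F$ converges, and $\#\{i:\omega_i=\omega\}/l\to c_\omega$ for each nonzero $\omega\in\calO$. With $p_\omega=\omega/(1+\omega)$, we have $\mu\to\mu_\infty:=1-\sum_\omega c_\omega p_\omega\ge\eta$.

\emph{The other coordinates.}
Let $H_0=H-Z_S\trans\Omega_SZ_S$. It is independent of $Z_S$, and $H_0\succeq\eta I$. Apply Fact~\ref{fact:MP} to $H_0-\mu I$. Equation \eqref{eq:MP} can be written as $1=tf+\sum_\omega c_\omega\,\omega f/(1+\omega f)$. The right side is strictly increasing in $f>0$, so $f(\mu_\infty)=1$. Differentiating \eqref{eq:MP} at $\mu_\infty$ shows that $v:=-f'(\mu_\infty)$ satisfies $v=1+v\sum_\omega c_\omega p_\omega^2$. Hence, in probability,
\[
m_0:=\tfrac1l\tr\,H_0^{-1}\to1,\qquad\tfrac1l\tr\,H_0^{-2}\to v=\Big(1-\sum_\omega c_\omega p_\omega^2\Big)^{-1}.
\]
The matrix $H_0^{-1}-H^{-1}$ has rank at most $|S|$ and norm at most $1/\eta$, so $|m-m_0|\le|S|/(\eta l)$.

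\emph{Fluctuations on $S$.}
Let $F=Z_SH_0^{-1}Z_S\trans$, and let $\rho_1,\dots,\rho_l\in(0,1/\eta]$ be the eigenvalues of $H_0^{-1}$. Conditionally on $H_0$,
\[
\sqrt l\,(F-m_0I)=\frac1{\sqrt l}\sum_{t=1}^l\rho_t\,(\xi_t\xi_t\trans-I)
\]
with independent standard Gaussian vectors $\xi_t\in\R^S$. By Lyapunov's theorem, this converges in law to $\sqrt v\,\Xi$, where $\Xi$ is the symmetric Gaussian matrix with $\inner\Xi A\sim N(0,2\norm A_F^2)$ for all symmetric $A$. In particular $F\to I$ and $m\to1$ in probability, and $\sqrt l\,(F/m-I)\Rightarrow\sqrt v\,\Xi$.

The resolvent identity gives $Z_SH^{-1}Z_S\trans=(I+F\Omega_S)^{-1}F$. Since $FE_S-(I+F\Omega_S)=F/m-I$, we obtain
\[
Y_S=\Big[(I+\Omega_S)^{1/2}E_S^{1/2}(I+F\Omega_S)^{-1}\Big]\,(F/m-I)\,\Big[E_S^{-1/2}(I+\Omega_S)^{1/2}\Big].
\]
Both brackets tend to $I$ in probability. Thus $\sqrt l\,X_U/\norm V_F\Rightarrow N(0,2v)$. As $l\sigma^2/\norm V_F^2\to2v$, the proof is complete.
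\end{proof}

\subsection{PAC guarantees}

\begin{theorem}\label{thm:upper}
Let $D$ have margin $\gamma$ and let $\epsilon,\delta\in(0,1)$. There are learners that run in time $\mathrm{poly}(d,k,1/\gamma,1/\epsilon,\log(1/\delta))$ and output $\hat W\in\R^{k\times d}$ with the following guarantees, each with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge10\min\{\gamma^{-1},\gamma^{-2/3}\log^{1/3}(4/\epsilon)\}$, then $\err_D(\hat W)\le\epsilon$.
\item If $k\ge k_0(\epsilon/10)$, then $\err_D(\hat W)\le\Phi(-\gamma(3k/2)^{3/2})+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both learners first compute $G$ by Lemma~\ref{lem:sdp}, with failure probability $\delta/2$. Suppose that a randomized rank reduction of $G$ has expected error at most $p\le1$. By Markov's inequality, one run has error at most $p+\eta/2$ with probability at least $\eta/3$. Repeating it $O(\eta^{-1}\log(2/\delta))$ times and validating on fresh samples gives error at most $p+\eta$, except with probability $\delta/2$. So it is enough to bound the expected error.

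(a) Take $\eta=\epsilon/4$ and $t=\log(4/\epsilon)$. If $t\ge1/\gamma$, then $k\ge10/\gamma$, and we simply keep the top $k$ eigencomponents of $G$. By Lemma~\ref{lem:U}, each $\inner GU$ changes by at most $1/k\le\gamma/10$, so the error is at most $\eta$. If $t<1/\gamma$, then $k\ge10(t/\gamma^2)^{1/3}\ge t$ and $14\sqrt t\,k^{-3/2}<\gamma/2$. Lemma~\ref{lem:simple} then bounds the expected error by $\eta+e^{-t}=\epsilon/2$.

(b) Take $\eta=\epsilon/10$ and put $r=\gamma(3k/2)^{3/2}$. Proposition~\ref{prop:sharp} with $s=(1-\eta)\gamma$ bounds the expected error by
\[
2\eta+\Phi(-(1-5\eta)r)\le2\eta+\Phi(-r)+5\eta r\,\Phi'(r/2)\le\Phi(-r)+5\eta. \qedhere
\]
\end{proof}

\subsection{Extension to multiple negative examples}

Suppose that each sample has $J$ negative examples, each with margin $\gamma$, and that a representation errs if it misplaces any of them. Apply Theorem~\ref{thm:upper}(a), with error $\epsilon/J$, to the triplets obtained by choosing one negative uniformly at random. By a union bound, $O(\min\{\gamma^{-1},\gamma^{-2/3}\log^{1/3}(4J/\epsilon)\})$ rows suffice for error $\epsilon$.

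\section{Lower Bounds}\label{sec:lower}

\subsection{Arbitrary targets}

\begin{lemma}\label{lem:beta}
Let $m\ge32$ and $k<m$ be integers, let $\eta=\sqrt{8/m}$, and suppose that $\theta:=\gamma m/(1-\eta)^2<1$. If $B\sim\mathrm{Beta}(k/2,(m-k)/2)$, then
\[
\calE(k,\gamma)\ge\tfrac12\inf_{c>0}\Pr\big(|B-c|\ge\theta c\big).
\]
\end{lemma}
\begin{proof}
Work in $\R^{m+1}$ and fix a unit vector $e_0$. Let $a$ be uniform on the unit sphere of $e_0^\perp$, and let $b$ be an independent uniform sign. With $\mu=(1-\eta)^2/m$, set
\[
x=-z=\tfrac12\sqrt{1-\eta}\;a,\qquad y=x+\sqrt{\mu(1-b\theta)/\eta}\;e_0 .
\]
Then $\norm y^2\le(1-\eta)/4+2/(m\eta)=1/4$. Choose $W^*$ with $(W^*)\trans W^*=\eta e_0e_0\trans+\frac{1-\eta}m(I-e_0e_0\trans)$. It has Frobenius norm $1$, and $g_{W^*}=\mu-\mu(1-b\theta)=b\gamma$. So this distribution $D$ has margin $\gamma$.

For any $W$ with $k$ rows, $g_W=(1-\eta)(\norm{Wa}^2-c'(1-b\theta))$, where $c'\ge0$ depends only on $W$. Given $a$, the matrix $W$ is correct for both values of $b$ only if $|\norm{Wa}^2-c'|<\theta c'$. Let $P$ project onto a $k$-dimensional subspace of $e_0^\perp$ that contains the projections of the rows of $W$. Then $\norm{Wa}^2=BQ$, where $B=\norm{Pa}^2$ has the stated law and $Q$ depends only on $Pa/\norm{Pa}$, which is independent of $B$. Hence $\err_D(W)\ge\frac12\Pr(|BQ-c'|\ge\theta c')$. Condition on $Q$. The event is certain if $Q=0$ or $c'=0$, and otherwise we take $c=c'/Q$.
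\end{proof}

\begin{theorem}\label{thm:law}
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\lim_{k\to\infty}\ \sup_{0<\gamma\le1}\big|\calE(k,\gamma)-\Phi(-\gamma(3k/2)^{3/2})\big|=0$.
\item For $\gamma\in(0,1]$ and $\epsilon\in(0,1/3]$, the least $k$ with $\calE(k,\gamma)\le\epsilon$ is within absolute constant factors of $\min\{\gamma^{-1},\gamma^{-2/3}\log^{1/3}(1/\epsilon)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper}.

(a) By passing to subsequences, it suffices to show that $\liminf\calE(k,\gamma)\ge\Phi(-r)$ whenever $k\to\infty$ and $\gamma(3k/2)^{3/2}\to r\in[0,\infty]$. This is trivial for $r=\infty$. Otherwise apply Lemma~\ref{lem:beta} with $m=\lceil3k/2\rceil$, so that $\theta\sqrt m\to r$. Write $B=\chi^2_k/(\chi^2_k+\chi^2_{m-k})$. By the delta method, $\sqrt m\log(mB/k)$ is asymptotically centered normal with variance $\lim2(m-k)/k=1$. The event $|B-c|<\theta c$ confines this variable to an interval of length $\sqrt m\log\frac{1+\theta}{1-\theta}\to2r$. Its probability is therefore at most $1-2\Phi(-r)+o(1)$, uniformly in $c$.

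(b) We first show that
\begin{equation}\label{eq:tail}
\calE(k,\gamma)\ge\tfrac1{45}\exp(-512\,k^3\gamma^2)\qquad\text{for }16\le k\le1/(40\gamma).
\end{equation}
Take $m=2k$, so that $\theta\le8k\gamma\le1/5$ and $B$ is symmetric about $1/2$. If the interval $(c-\theta c,c+\theta c)$ misses $1/2$, its complement has probability at least $1/2$. If it contains $1/2$, it lies above $1/2-\theta$. So $\calE(k,\gamma)\ge\frac12\Pr(1-2B\ge2\theta)$. The density of $1-2B$ is $c_k(1-t^2)^{k/2-1}$, where $1/c_k\le\sqrt{\pi/(k/2-1)}\le3/\sqrt k$. On $[2\theta,2\theta+k^{-1/2}]$ we have $t^2\le1/2$, so the density is at least $c_ke^{-kt^2}\ge c_ke^{-8k\theta^2-2}$. Integrating gives \eqref{eq:tail}.

Now let $\calE(k,\gamma)\le\epsilon$. At the cost of an absolute constant factor, we may increase $k$ so that $k\ge16$ and the supremum in (a) is at most $1/15$. If $\epsilon\le45^{-2}$, then \eqref{eq:tail} gives $k>1/(40\gamma)$ or $512k^3\gamma^2\ge\frac12\log(1/\epsilon)$. If $45^{-2}<\epsilon\le1/3$, then $\Phi(-\gamma(3k/2)^{3/2})\le2/5$, so $k=\Omega(\gamma^{-2/3})$.
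\end{proof}

\subsection{One-dimensional targets}

We say that an algorithm \emph{distinguishes} two sequences of distributions if its acceptance probabilities differ by at least $1/3$ for all large input sizes.

\subsubsection{Hardness of PAC learning}

\begin{assumption}[Planted clique conjecture]\label{as:pc}
For every $\alpha\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the random graph $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^{1/2-\alpha}\rceil$ random vertices.
\end{assumption}

Given a graph $\Gamma$ on $[N]$ and an integer $1\le K\le N$, we define a distribution $D_\Gamma$ on triplets in $\R^{N+1}$. Put $a=K/(100N)$, $f_0=e_0$, and $f_i=\lceil\sqrt K\rceil e_i$ for $i\in[N]$. Consider the following pairs $(u,u')$:
\begin{enumerate}[label=(P\arabic*)]
\item $\big(af_0+f_i,\ (1+a)f_0-f_i\big)$ for each $i\in[N]$;
\item $\big(af_0+f_i-2af_j,\ af_0-f_j\big)$ for all distinct non-adjacent $i,j\in[N]$;
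\item $\big(\sum_{i\in[N]}f_i-\frac K2f_0,\ f_0\big)$.
\end{enumerate}
Each pair gives the sample $x=u/(2\lceil\norm u\rceil)$, $y=-z=u'/(2\lceil\norm{u'}\rceil)$, $b=1$. It has rational coordinates, and
\begin{equation}\label{eq:pair}
g_W(x,y,z)=\frac{\inner{Wu}{Wu'}}{\lceil\norm u\rceil\,\lceil\norm{u'}\rceil}.
\end{equation}
Let $D_\Gamma$ be uniform on these samples. There are at most $N^2+1$ of them.

\begin{lemma}\label{lem:complete}
If $\Gamma$ has a clique of size $K$, then $D_\Gamma$ has margin $c_0K/N^2$ with a one-row target, where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\chi\in\{0,1\}^N$ indicate the clique, and let $W^*=\frac12(1,\chi\trans/\lceil\sqrt K\rceil)$. Then $\norm{W^*}_F\le1$, $2W^*f_0=1$ and $2W^*f_i=\chi_i$. The value of $4\inner{W^*u}{W^*u'}$ is $a(1+a)$ in (P1) and $K/2$ in (P3). In (P2), the pair $(\chi_i,\chi_j)$ is $(0,0)$, $(1,0)$ or $(0,1)$, and the value is $a^2$, $a(1+a)$ or $a(1-a)$ respectively. The denominator in \eqref{eq:pair} is $O(K)$ for (P1) and (P2), and $O(\sqrt{KN})$ for (P3). So the margin is $\Omega(a^2/K)=\Omega(K/N^2)$.
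\end{proof}

To analyze $D_\Gamma$ when $\Gamma$ is random, we need a bound of the kind satisfied by the Lov\'asz theta function, but with $\sqrt N$ replaced by the square root of the dimension.

\begin{lemma}\label{lem:theta}
With probability $1-o(1)$, the graph $\Gamma\sim G(N,1/2)$ has the following property, for an absolute constant $C$. Let $k\ge1$, $I\subseteq[N]$ and $h\ge0$. Let $(w_i)_{i\in I}$ be vectors in $\R^k$ of norm at most $1$, with $\inner{w_i}{w_j}\le h$ for all distinct non-adjacent $i,j\in I$. Then
\[
\sum_{i,j\in I}\big(\inner{w_i}{w_j}-h\big)_+\le C\,|I|\sqrt k\,\log^{3/2}N .
\]
\end{lemma}
\begin{proof}
Call a graph on $I\neq\emptyset$ an \emph{$r$-threshold graph} if there are vectors $y_i\in\R^r$ and $h'\in\R$ such that its edges are the pairs with $\inner{y_i}{y_j}>h'$. These conditions are quadratic in $r|I|+1\le2r|I|$ variables. By Fact~\ref{fact:warren}, for $N\ge44$ there are at most $N^{6r|I|}$ such graphs on $I$. A fixed graph with more than $9r|I|\log_2N$ edges is a subgraph of $\Gamma$ with probability at most $N^{-9r|I|}$, and there are at most $N^s$ sets $I$ of size $s$. So, except with probability $\sum_{r,s\ge1}N^{-2rs}=o(1)$, the following holds for all $r$ and $I$: every $r$-threshold graph on $I$ that is a subgraph of $\Gamma$ has at most $9r|I|\log_2N$ edges.

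Assume this event. For $\theta\in(0,1]$, let $e(\theta)$ count the pairs $i<j$ in $I$ with $\inner{w_i}{w_j}>h+\theta$. These pairs form a $k$-threshold subgraph of $\Gamma$. Now apply Fact~\ref{fact:JL} to the $w_i$ and use the threshold $h+\theta/2$. This gives an $O(\theta^{-2}\log N)$-threshold graph that contains all these pairs and no non-edge of $\Gamma$. Hence
\[
e(\theta)=O\big(|I|\log N\cdot\min\{k,\theta^{-2}\log N\}\big).
\]
The sum in the lemma is at most $|I|+2\int_0^1e(\theta)\,d\theta$. The claim follows because $\int_0^\infty\min\{k,\theta^{-2}\log N\}\,d\theta=2\sqrt{k\log N}$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\Gamma$ has the property in Lemma~\ref{lem:theta}, then every $W$ with $\err_{D_\Gamma}(W)=0$ has $\Omega(K^2/\log^5N)$ rows.
\end{lemma}
\begin{proof}
Let $W$ have $k$ rows and put $v_i=Wf_i$. By \eqref{eq:pair}, $\inner{Wu}{Wu'}>0$ for every pair. In particular (P3) forces $v_0\ne0$, so we may scale $W$ to make $\norm{v_0}=1$. With $t_i=\inner{v_i}{v_0}$, the three conditions give
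\begin{align}
\norm{v_i}^2&<t_i+a(1+a),\label{eq:p1}\\
\inner{v_i}{v_j}&<a^2+a(t_i-t_j)-2a^2t_j+2a\norm{v_j}^2\quad(i\ne j\text{ non-adjacent}),\label{eq:p2}\\
\textstyle\sum_{i\in[N]}t_i&>K/2.\label{eq:p3}
\end{align}
Since $t_i^2\le\norm{v_i}^2$, inequality \eqref{eq:p1} implies $t_i<2$. Indices with $t_i<K/(4N)=25a$ contribute at most $K/4$ to \eqref{eq:p3}. The others fall into $L=\lceil\log_2(8N)\rceil$ dyadic classes. So there is $t\ge25a$ such that $I=\{i\in[N]:t\le t_i<2t\}$ satisfies $t|I|\ge K/(8L)$.

For $i\in I$, \eqref{eq:p1} gives $\norm{v_i}^2\le3t$. For distinct non-adjacent $i,j\in I$, \eqref{eq:p2} then gives $\inner{v_i}{v_j}\le a^2+7at\le t^2/3$. On the other hand,
\[
\sum_{i,j\in I}\inner{v_i}{v_j}=\Big\lVert\sum_{i\in I}v_i\Big\rVert^2\ge\Big(\sum_{i\in I}t_i\Big)^2\ge t^2|I|^2 .
\]
Apply Lemma~\ref{lem:theta} with $w_i=v_i/\sqrt{3t}$ and $h=t/9$. It yields $\frac29t|I|^2\le C|I|\sqrt k\log^{3/2}N$. Hence $K/(36L)\le C\sqrt k\log^{3/2}N$.
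\end{proof}

\begin{theorem}\label{thm:clique}
Suppose that Assumption~\ref{as:pc} holds, and fix $\beta\in(0,1/2)$. No learner running in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$ has the following guarantee: whenever $D$ has margin $\gamma$ with a one-row target, it outputs with probability at least $2/3$ a matrix with error at most $\epsilon$ and at most
\[
\max\{\gamma^{-2/3+\beta},\,d^{1-\beta}\}\cdot\mathrm{polylog}(d/\epsilon)
\]
rows.
\end{theorem}
\begin{proof}
Let $\alpha=\beta/4$ and $K=\lceil N^{1/2-\alpha}\rceil$. Given $\Gamma$, run such a learner on $D_\Gamma$ with $\gamma=c_0K/N^2$ and $\epsilon=1/(N^2+2)$, stopping it at its time bound. Since $(\frac32+\alpha)(\frac23-\beta)\le1-\beta$, its row bound is $N^{1-\beta}\,\mathrm{polylog}\,N$. Accept if the output obeys this bound and is correct on the whole support of $D_\Gamma$.

With a planted clique, we accept with probability at least $2/3$ by Lemma~\ref{lem:complete}, because error at most $\epsilon$ means error $0$. Without one, Lemmas~\ref{lem:theta} and~\ref{lem:sound} show that with probability $1-o(1)$ every matrix with error $0$ has $\Omega(N^{1-\beta/2}/\log^5N)$ rows. So we accept with probability $o(1)$.
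\end{proof}

\subsubsection{Hardness of weak learning}

Theorem~\ref{thm:clique} uses an inverse-polynomial $\epsilon$. To rule out every constant advantage over guessing, we use a different assumption.

\begin{assumption}\label{as:gm}
For every $\alpha\in(0,1)$, no randomized polynomial-time algorithm distinguishes $n=\lceil m^{2-\alpha}\rceil$ independent samples of $N(0,I_m)$ from $n$ independent samples of the equal mixture of
\[
N\big(\pm\sqrt{1-1/m}\;w,\ I_m-(1-1/m)ww\trans\big),
\]
where $w$ is a hidden, uniformly random unit vector.
\end{assumption}

This is a detection form of the conjecture of Davis, D\'iaz and Wang \cite{DDW21} that efficiently clustering two Gaussians with unknown covariance takes nearly $m^2$ samples. See \cite{DDW21,MW21} for evidence. The noiseless version can be solved by lattice reduction \cite{ZSWB22}, but that method is not known to tolerate the inverse-polynomial noise used here.

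\begin{theorem}\label{thm:weak}
Suppose that Assumption~\ref{as:gm} holds, and fix $\beta\in(0,1/2)$. No learner running in time $\mathrm{poly}(d,1/\gamma)$ has the following guarantee: whenever $D$ has margin $\gamma$ with a one-row target, it outputs with probability at least $2/3$ a matrix with error at most $1/2-\beta$ and at most $\gamma^{-2/3+\beta}$ rows.
\end{theorem}
\begin{proof}
Take $\alpha=\beta$, $\theta=m^{-1/2}\log m$ and $\gamma=\theta/(64m)$. Then $k:=\lfloor\gamma^{-2/3+\beta}\rfloor=O(m^{1-3\beta/2})$. Regard the given vectors $\xi_1,\dots,\xi_n$ as lying in $e_0^\perp\subset\R^{m+1}$. Let $D$ choose $i\in[n]$ and $b\in\{-1,1\}$ uniformly, and set
\[
z=0,\qquad x=\frac{\xi_i}{4\sqrt m},\qquad y=x+\frac{\sqrt{1-b\theta}}{4\sqrt m}\,e_0 .
\]
Then $16m\,g_W=\norm{W\xi_i}^2-(1-b\theta)\norm{We_0}^2$. Run the learner on $D$ up to its time bound, and accept if its output has at most $k$ rows and error at most $1/2-\beta$.

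In the mixture case, with probability $1-o(1)$ every $i$ satisfies $\norm{\xi_i}^2\le2m$ and $|\inner w{\xi_i}^2-1|\le\theta/2$. Then all points have norm at most $1/2$, and the row $(w+e_0)\trans/\sqrt2$ is a target with margin $\gamma$. So we accept with probability at least $2/3-o(1)$.

In the Gaussian case, $W$ is correct on both samples made from $\xi_i$ only if $\xi_i$ lies in
\[
A_W=\big\{\xi:\big|\norm{W\xi}^2-\norm{We_0}^2\big|<\theta\norm{We_0}^2\big\}.
\]
For fixed $W$ with $k$ rows and standard Gaussian $\xi\in e_0^\perp$, we have $\norm{W\xi}^2=\chi_k^2\,Q$ with independent factors, as in Lemma~\ref{lem:beta}. The density of $\log\chi_k^2$ is at most $(k/2e)^{k/2}/\Gamma(k/2)=O(\sqrt k)$, where $\Gamma(\cdot)$ is the Gamma function. So $A_W$ has Gaussian measure $O(\theta\sqrt k)=o(1)$. By Fact~\ref{fact:warren}, the sets $A_W$ cut out at most $\exp(O(km\log n))$ subsets of any $2n$ points. Since $km\log n=o(n)$, uniform convergence shows that, with probability $1-o(1)$, every $A_W$ contains $o(n)$ of the $\xi_i$. Then every $W$ with $k$ rows has error at least $1/2-o(1)$, and we reject.
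\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

We determined the output dimension needed for contrastive PAC learning with a Frobenius-normalized margin. The worst-case error passes from $1/2$ to $0$ along a Gaussian tail at dimension of order $\gamma^{-2/3}$, and an efficient learner attains this curve. These results are unconditional. Under average-case assumptions, efficient learners need the same exponent even for one-dimensional targets.

Several questions remain. Our proof of the limit law gives no rate of convergence, and it would be useful to know how accurate the formula is for moderate $k$. Our hardness results match the exponent but not the constant: can an efficient learner beat the Gaussian curve at all when the target has one row? Can Theorem~\ref{thm:weak} be based on planted clique, or Theorem~\ref{thm:clique} on a worst-case assumption? Finally, we have not determined the optimal dimension for the entrywise $\ell_1$ ball of \cite{Shen25}, where the examples are bounded in the $\ell_\infty$-norm.

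\end{document}
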